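# Lower Bounds for Key Equations and Module Embeddings of One-point Hermitian Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nielsen and Beelen decode one-point Hermitian codes of length $n=q^3$ by minimising polynomial matrices whose dimension is proportional to $q$. We prove lower bounds on this dimension.

Consider any key equation, over any extension field, that is linear in the received word and in which each error contributes bounded rank. If the code has degree at least $q^2$ and the equation locates a constant fraction of errors, then its module dimension and its displacement rank are $\Omega(q)$. At constant rate and with rank one per error, reaching half the designed distance needs dimension $(2-o(1))q$, which matches their $2q$. We obtain $\Omega(q)$ as well for Power decoding equations and for word-independent embeddings of Guruswami–Sudan interpolation, when the decoder parameters, rate and relative radius are fixed. These are bounds on formulations, not on the running time of arbitrary algorithms.

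Finally, for degrees between $5g$ and $n-17q^2\ln q$, the classical radius $(d^\star-1-g)/2$ is exactly optimal among all error-correcting pairs over $\mathbb F_{q^2}$.

## I. Introduction

This article asks how much can be gained by reformulating the decoding problem for one-point Hermitian codes. Nielsen and Beelen [1] turned Guruswami–Sudan interpolation and Power decoding into the minimisation of an $\mathbb F_{q^2}[x]$-module of dimension $(\ell+1)q$, where $\ell$ is the list size or the powering degree. With the other parameters fixed, the standard cost bound for a module of dimension $\nu$ is $O^\sim(\nu^{\omega-1}n)$. Here $\omega$ is the exponent of matrix multiplication and $O^\sim$ omits logarithmic factors. This gives their $O^\sim(n^{(2+\omega)/3})$. The same expression bounds the cost of solving a system of displacement rank $\nu$ [2], a viewpoint brought to algebraic geometry codes by Olshevsky and Shokrollahi [3].

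Later work extended the method to all algebraic geometry codes and improved the dependence on $\ell$ [4], [5]. Recently Hu, Huang and Ma [6] lowered the dimension to $(\ell+1)\gamma$ for any separable projection of the curve of degree $\gamma$. The Hermitian curve has no projection of degree below $q$. A formulation need not come from a projection, however. One may extend the field, use arbitrary bases and shift operators, pass to a Reed–Solomon supercode, or set up a different key equation. We know of no earlier lower bound that covers these options.

Our main result, Theorem 6, covers them all for key equations that are linear in the received word and in which one error contributes rank at most $\kappa$. Let $m$ be the degree of the code, $d^\star=n-m$ its designed distance and $g$ the genus. A module of dimension $\nu$ then locates at most

$$\kappa\,\nu\left(\frac{d^\star+2g-2}{4q}+\frac{2n}{m-2g+2}\right)$$

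errors, provided $m>2g-2$. For $\kappa=1$ the leading term is attained. For $m\ge q^2$, bounded $\kappa$ and a constant fraction of errors, we get $\nu=\Omega(q)$. The condition on $m$ is essentially necessary, since a single Hankel matrix locates a constant fraction of errors when $m\le(1-\varepsilon)q^2$.

We extend the bound to equations involving a fixed number of powers of the received word. We also treat Guruswami–Sudan interpolation with fixed multiplicity and list size, at radii between $\varepsilon n$ and $d^\star-\varepsilon n$, for every embedding chosen independently of the received word. Within these classes, no reformulation lowers the exponent of $n$ in the cost bound above.

Next we consider the radius $(d^\star-1-g)/2$ that [1] guarantees for key equation decoding. Pellikaan's error-correcting pairs [7] attain it over the base field, and reach $(d^\star-1)/2$ over a sufficiently large extension [8]. Márquez-Corbella and Pellikaan [9] characterised the MDS codes of distance $2t+1$ that have a $t$-error-correcting pair. We show that no pair over $\mathbb F_{q^2}$ exceeds $(d^\star-1-g)/2$ when $5g\le m\le n-17q^2\ln q$. The same tools confirm a prediction of [1] on random errors, for large $q$ and multiplicities coprime to $q+1$.

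Section II fixes notation, and Section III contains the two lemmas on which the lower bounds rest. Key equations are treated in Section IV, Guruswami–Sudan embeddings in Section V, and the decoding radius in Section VI. We conclude in Section VII. A character sum estimate is deferred to the appendix.

## II. One-point Hermitian Codes

The facts quoted here can be found in [10]. Let $\mathbb F=\mathbb F_{q^2}$. The Hermitian curve $y^q+y=x^{q+1}$ has genus $g=\frac12q(q-1)$ and rational places $P_1,\dots,P_n,P_\infty$, where $n=q^3$. Put $D=P_1+\dots+P_n$. The function $G=x^{q^2}-x$ has divisor $D-nP_\infty$, and $\phi_i=x-x(P_i)$ is a local parameter at $P_i$.

We abbreviate $\mathcal L(NP_\infty)$ to $\mathcal L(N)$. This space has as a basis the $x^iy^j$ with $j<q$ and $qi+(q+1)j\le N$.

The code $\mathcal C$ of degree $m$ is the evaluation of $\mathcal L(m)$ at $P_1,\dots,P_n$. As in [1], we assume $2g-2<m<n$ unless stated otherwise. Put

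$$d^\star=n-m,\qquad \bar m=d^\star+2g-2,\qquad \delta=n-\bar m=m-2g+2>0 .$$

The dual code is the evaluation of $\mathcal L(\bar m)$, and evaluation is injective on that space because $\bar m<n$.

Until Section VI we extend constants to an algebraically closed field $K\supseteq\mathbb F$ and write $F=K(x,y)$. Formulations over any extension of $\mathbb F$ are thereby included. The degree of a non-zero function is the degree of its pole divisor. The following fact is classical.

**Lemma 1:** Every non-constant function in $F$ has degree at least $q$.

*Proof:* The curve is a smooth plane curve of degree $q+1$, so plane curves of degree $q-2$ cut out its canonical system. An effective divisor $Z$ of degree at most $q-1$ imposes independent conditions on these. Riemann–Roch then gives $\dim\mathcal L(Z)=1$. ∎

## III. Hankel Matrices over the Function Field

We will represent a formulation by a matrix of functions that has small rank at every evaluation point. In this section $U,V$ are finite-dimensional $K$-spaces, and $\kappa,s\ge1$ and $0\le N<sn$ are integers.

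**Definition 2:** A bilinear map $h:U\times V\to\mathcal L(N)$ is *$(\kappa,s)$-thin* if, for each $i$, its matrix is congruent modulo $\phi_i^s$ to a matrix of rank at most $\kappa$ over the local ring at $P_i$. We put

$$\rho=\left\lfloor \frac{\kappa sn}{sn-N}\right\rfloor\ge\kappa .$$

By a *$k$-minor* of $h$ we mean any determinant $\det\big(h(u_i,v_j)\big)$ formed from $k$ vectors of $U$ and $k$ vectors of $V$.

**Lemma 3:** Let $h$ be $(\kappa,s)$-thin. For $k\ge\kappa$, every $k$-minor lies in

$$G^{s(k-\kappa)}\,\mathcal L\big(\kappa N-(k-\kappa)(sn-N)\big).$$

In particular, $h$ has rank at most $\rho$ over $F$. For any $k$, the quotient of two non-zero $k$-minors has degree at most $\kappa N$.

*Proof:* At $P_i$, write the matrix of the minor as $Y+\phi_i^sY'$ with $\operatorname{rank}Y\le\kappa$, and expand the determinant multilinearly in the rows. Every non-zero term uses at least $k-\kappa$ rows of $\phi_i^sY'$. The minor thus vanishes to order $s(k-\kappa)$ at each $P_i$. It also lies in $\mathcal L(kN)$, which gives the first claim.

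The pole bound equals $\kappa sn-k(sn-N)$, and this is negative for $k>\rho$. Finally, a quotient of two $k$-minors is a quotient of two elements of $\mathcal L(\kappa N)$. For $k<\kappa$ this is immediate. ∎

A *chain* of length $A$ in $U$ is a sequence $u=(u_0,\dots,u_{A-1})$. For a polynomial $\pi=\sum\pi_iX^i\in K[X]$ of degree less than $A$, we write $u(\pi)=\sum\pi_iu_i$. A chain $u$ in $U$ *matches* a chain $v$ in $V$ if $h(u_i,v_j)$ depends only on $i+j$.

The next lemma says that long matching chains carry almost no information. Its first step is the usual recurrence for a Hankel matrix of low rank [11]. The point is that the recurrence has constant coefficients.

**Lemma 4:** Let $h$ be $(\kappa,s)$-thin, and let $A,B\ge2\rho$ satisfy

$$A+B>\kappa N/q+3\rho .$$

Let $u$ be a chain of length $A$, and let $\mathcal S$ be a set of chains of length at least $B$, each matching $u$. Then there is a monic $\chi\in K[X]$ of degree at most $\rho$ such that

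$$h\big(u(\chi X^i),v_j\big)=0$$

for all $0\le i<A-2\rho$, all $v\in\mathcal S$ and all $j$.

*Proof:* For $v\in\mathcal S$ of length $B_v$, let $w_v$ be the $F$-linear form on polynomials of degree at most $A+B_v-2$ given by $w_v(X^{i+j})=h(u_i,v_j)$. Consider the matrix with these entries, with rows indexed by $i$ and columns by $(v,j)$. By Lemma 3 its rank is at most $\rho<A$.

Let row $k\le\rho$ be the first that depends over $F$ on the preceding rows. This gives a monic $\chi\in F[X]$ of degree $k$ with $w_v(\chi X^j)=0$ for all $v$ and all $j<B_v$.

*Step 1: extending the recurrence.* We claim that

$$w_v(\chi X^j)=0\qquad\text{for } 0\le j\le A+B_v-2-k-\rho. \tag{1}$$

Suppose that $j_0$ is the least counterexample, so $j_0\ge B_v$. For $0\le i,i'\le\rho$, take the row combination $\chi X^{j_0-B_v+1+i}$, which has degree less than $A$, and the column $(v,B_v-1-i')$. The resulting entry is $w_v(\chi X^{j_0+i-i'})$. It is zero for $i<i'$ and non-zero for $i=i'$. The rank would thus exceed $\rho$, which proves (1).

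It follows that, for $\deg\pi\le A+B_v-2-\rho$, the value $w_v(\pi)$ depends only on $\pi\bmod\chi$.

*Step 2: the coefficients are constant.* We may assume $k\ge1$. The first $k$ rows are independent. Since $A\ge k+\rho$, Step 1 shows that on these rows each column $(v,j)$ is a combination of the columns $(v,j')$ with $j'<k$. We can therefore choose $k$ columns $(v^{(c)},j_c)$, all with $j_c<k$, such that the determinant

$$\Delta_e=\det\Big(w_{v^{(c)}}\big((X-\lambda)^eX^{i+j_c}\big)\Big)_{0\le i,c<k}$$

is non-zero for $e=0$. Here $\lambda\in K$ is arbitrary.

Now take $e=A+B-3\rho$. The polynomials in $\Delta_e$ have degree at most $A+B-2-\rho$, so they may be reduced modulo $\chi$. Multiplication by $X-\lambda$ on $F[X]/(\chi)$ has determinant $\pm\chi(\lambda)$. Hence

$$\Delta_e=\pm\chi(\lambda)^e\Delta_0 .$$

Write $e=e_1+e_2$ with $0\le e_1\le A-k$ and $0\le e_2\le B-k$. Then $\Delta_e$ is the $k$-minor of $h$ on the vectors $u\big((X-\lambda)^{e_1}X^i\big)$ and $v^{(c)}\big((X-\lambda)^{e_2}X^{j_c}\big)$.

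If $\chi(\lambda)$ were not constant, Lemmas 1 and 3 would give $eq\le\kappa N$, contrary to the hypothesis. So $\chi(\lambda)\in K$ for every $\lambda\in K$, and interpolation gives $\chi\in K[X]$.

The conclusion now follows from (1), since $i+j\le A+B_v-2-2\rho$ in the stated range. ∎

## IV. The Size of a Key Equation

### A. Key Matrices

**Definition 5:** A *key matrix of load $\kappa$* is a linear map $r\mapsto H(r)$ from $K^n$ to matrices over $K$ of a fixed size, such that $H(c)=0$ for all $c\in\mathcal C$ and $\operatorname{rank}H(r)\le\kappa$ whenever $r$ has weight one. We put $t(H)=\max_r\operatorname{rank}H(r)$.

For a received word $r=c+e$ we have $H(r)=H(e)$, and a key equation decoder locates the errors from the kernel of this matrix. Suppose that the kernel shrinks strictly each time an error is added, up to $t$ errors. Then $t(H)\ge t$, and this is the only consequence of decoding that we use.

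Every error-correcting pair gives a key matrix of load one. So does the key equation of [1] for $\ell=1$, once a bound on the degree of the locator is fixed.

In [1], key equations are solved by minimising a matrix of the shape

$$\begin{pmatrix}I_a&T(r)\\0&\operatorname{diag}(G_1,\dots,G_b)\end{pmatrix}, \tag{2}$$

with $a=b=q$ for $\ell=1$. We allow any $a$ and $b$, any fixed non-zero $G_j\in K[X]$, and any polynomial matrix $T(r)$ that is linear in $r$. We call $a+b$ the *module dimension*.

A solution is a vector $(\lambda_1,\dots,\lambda_a)$ with $\deg\lambda_i<A_i$ such that $\sum_i\lambda_iT_{ij}\bmod G_j$ has degree less than $\deg G_j-B_j$ for each $j$. Equivalently, the coefficients of $X^{-1},\dots,X^{-B_j}$ in $\sum_i\lambda_iT_{ij}/G_j$ vanish. The solutions therefore form the left kernel of a *mosaic Hankel* matrix, that is, an $a\times b$ array of Hankel blocks. Block $(i,j)$ has size $A_i\times B_j$.

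More generally, we say that $H$ has *displacement rank at most $\alpha$* if there are square matrices $M,M'$ over $K$ without a common eigenvalue such that

$$\operatorname{rank}\big(MH(r)-H(r)M'\big)\le\alpha\qquad\text{for all } r .$$

The eigenvalue condition says that the displacement operator is invertible. We assume nothing else about $M$ and $M'$. Thus Toeplitz-like, Vandermonde-like and Cauchy-like structures in arbitrary bases are included.

### B. The Lower Bound

**Theorem 6:** Let $H$ be a key matrix of load $\kappa$, and put

$$\beta=\frac{\bar m}{4q}+\frac{2n}{\delta}.$$

1. If the $H(r)$ are mosaic Hankel with a fixed partition into $a\times b$ blocks, then $t(H)\le\kappa(a+b)\beta$.
2. If $H$ has displacement rank at most $\alpha$, then $t(H)\le2\kappa\alpha\beta$.

*Proof:* Each entry of $H$ is a linear form vanishing on $\mathcal C$. So there is a unique matrix $h$ over $\mathcal L(\bar m)$ with

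$$H(r)=\sum_ir_i\,h(P_i).$$

By uniqueness, the entries of $h$ satisfy every $K$-linear relation that the entries of $H$ satisfy. View $h$ as a bilinear map on $U\times V$. It is $(\kappa,1)$-thin with $N=\bar m$, so $\rho\le\kappa n/\delta$.

*Step 1: splitting into chains.* We find subspaces $U^\circ\subseteq U$ and $V^\circ\subseteq V$ with $h(U^\circ,V^\circ)=0$, together with $a$ chains in $U$ and $b$ chains in $V$. The members of these chains will form bases of complements of $U^\circ$ and $V^\circ$. In addition, every vector of $U^\circ$ or $V^\circ$ will begin an arbitrarily long chain. All these chains in $U$ will match all these chains in $V$.

In case 1, take $U^\circ=V^\circ=0$ and the chains given by the blocks.

In case 2, put $H'(r)=MH(r)-H(r)M'$ and choose $r_0$ such that $\alpha'=\operatorname{rank}H'(r_0)$ is maximal. Let $U_0$ and $V_0$ be the left and right kernels of $H'(r_0)$. We use the argument of Flanders [12]. The minors of size $\alpha'+1$ of $H'(r_0)+\lambda H'(r)$ vanish identically. Their coefficients of $\lambda$ show that $u^\top H'(r)v=0$ for all $u\in U_0$ and $v\in V_0$. Hence

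$$h(M^\top u,v)=h(u,M'v)\qquad(u\in U_0,\ v\in V_0). \tag{3}$$

Put $V_{-1}=V$ and $V_{j+1}=\{v\in V_0: M'v\in V_j\}$. These spaces decrease to an $M'$-invariant subspace $V^\circ\subseteq V_0$. For $j\ge0$, the map $M'$ induces an injection $V_j/V_{j+1}\to V_{j-1}/V_j$.

As in the construction of Kronecker's canonical form, choose bases of these quotients starting from the last non-zero one, each time extending the image of the previous basis. This gives $b=\dim V/V_0=\alpha'$ chains of the form $(v,M'v,M'^2v,\dots)$. Their members form a basis of a complement of $V^\circ$, and all but the last member of each chain lie in $V_0$. Treat $U$ and $M^\top$ in the same way, obtaining $a=\alpha'$ chains.

By (3), all these chains match, as do the chains of iterates inside $U^\circ$ and $V^\circ$. On $U^\circ\times V^\circ$, equation (3) gives $h(\pi(M^\top)u,v)=h(u,\pi(M')v)$ for every polynomial $\pi$. Take for $\pi$ the characteristic polynomial of $M$. The left side is then zero and $\pi(M')$ is invertible on $V^\circ$, so $h(U^\circ,V^\circ)=0$.

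*Step 2: finding a large zero block.* Let $L=\lfloor\kappa\bar m/q\rfloor$ and $\theta\in\{0,\dots,L\}$. Call a chain in $U$ *long* if its length is at least $2\rho+\theta$. Call a chain in $V$ long if its length is at least $2\rho+L-\theta$.

Lemma 4 applies to long chains, since $4\rho+L>\kappa\bar m/q+3\rho$. The span of each long basis chain in $U$ thus has a subspace of codimension $2\rho$ that is $h$-orthogonal to all long chains in $V$, and so also to $V^\circ$. Let $U'$ be the sum of $U^\circ$ and these subspaces, and define $V'$ symmetrically. Then $h(U',V')=0$, and therefore

$$t(H)\le\operatorname{codim}U'+\operatorname{codim}V' .$$

*Step 3: averaging over $\theta$.* A basis chain of length $2\rho+\mu$ contributes at most $2\rho$ to this sum, unless $\mu>0$ and the chain is not long. In that case it contributes $2\rho+\mu$. This happens for $\max(0,L-\mu)$ of the $L+1$ values of $\theta$.

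Since $\mu(L-\mu)\le L^2/4$, the average contribution of each chain is at most $2\rho+L/4\le\kappa\beta$. Summing over the $a+b$ chains proves both claims. ∎

**Corollary 7:** Let $H$ be a key matrix of load $\kappa$, with module dimension $a+b$ or with displacement rank at most $\alpha$.

1. If $m\ge q^2$ and $t(H)\ge\varepsilon n$, then $a+b\ge\frac{4\varepsilon}{9\kappa}\,q$, respectively $\alpha\ge\frac{2\varepsilon}{9\kappa}\,q$.
2. Suppose that $\delta/q\to\infty$ and $d^\star/q^2\to\infty$, as is the case at any fixed rate in $(0,1)$. If $\kappa=1$ and $t(H)\ge(\frac12-o(1))d^\star$, then $a+b\ge(2-o(1))q$, respectively $\alpha\ge(1-o(1))q$.
3. If $m\ge q^2$, every generalised Reed–Solomon code of length $n$ over an extension of $\mathbb F$ that contains $\mathcal C$ has redundancy at most $9q^2$.

*Proof:* If $m\ge q^2$, then $\delta>q$ and so $\beta\le\frac94q^2$. This proves the first claim.

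For the second, $n=\delta+\bar m$ gives
$$\beta=\frac{\bar m}{4q}\Big(1+\frac{8q}{\delta}+\frac{8q}{\bar m}\Big)=(1+o(1))\frac{d^\star}{4q}.$$

For the third, the syndromes of a supercode of redundancy $R$ form a Hankel key matrix of load one with $t(H)=\lceil R/2\rceil$. Hence $R\le4\beta$. ∎

**Remark 8:** The proof of Theorem 6 applies to the dual of any evaluation code $C_{\mathcal L}(D,E)$ with $0\le\deg E<n$. Replace $\bar m$ by $\deg E$, put $\delta=n-\deg E$, and replace $q$ by the gonality of the curve over $K$. The only change is that the $k$-minors in Lemma 3 lie in $\mathcal L(kE-(k-\kappa)D)$. Thus the gonality, which enters the upper bounds of [6], also governs the lower bound.

### C. Sharpness

The leading term in the first part of Theorem 6 is attained for every even module dimension up to $2q$.

**Proposition 9:** Let $\bar m\ge2q^2$ and $1\le\mu\le q$. There is a mosaic Hankel key matrix of load one with $a=b=\mu$ and

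$$t(H)\ge(a+b)\Big(\frac{\bar m}{4q}-\frac q2\Big).$$

*Proof:* Put $k=1+\lfloor(\bar m-2(q+1)(\mu-1))/(2q)\rfloor$. Then $\bar m/(2q)-q\le k\le q^2$.

Index the rows and columns by the monomials $x^iy^j$ with $i<k$ and $j<\mu$. The product of any two lies in $\mathcal L(\bar m)$. So the entries $\sum_ir_if(P_i)f'(P_i)$, for such monomials $f$ and $f'$, define a key matrix of the required shape.

Choose $k$ values of $x$, and $\mu$ points above each. Interpolation first in $y$ and then in $x$ shows that the evaluation matrix $Y$ of the monomials at these points is invertible. If $r$ is the indicator vector of the points, then $H(r)=YY^\top$ has rank $k\mu$. ∎

The hypothesis on $m$ cannot be relaxed much either. The following is the embedding of Reed–Muller codes into Reed–Solomon codes used by Pellikaan and Wu [13].

**Remark 10:** Take $\zeta\in\mathbb F_{q^4}\setminus\mathbb F$ and put $w=x+\zeta y$. The function $w$ separates the $P_i$, and at these points $x$ and $y$ are fixed linear combinations of $w$ and $w^{q^2}$. Elements of $\mathcal L(m)$ have total degree at most $m/q$. Hence $\mathcal C$ lies in the Reed–Solomon code of polynomials in $w$ of degree at most $qm$.

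For $m\le(1-\varepsilon)q^2$, this code has redundancy at least $\varepsilon n-1$, and module dimension 2 suffices for a constant fraction of errors. So the dimension needed for a constant fraction jumps from $O(1)$ to $\Omega(q)$ near $m=q^2$, which is where the range of [1] begins.

### D. Power Decoding

Power decoding also uses the coordinatewise powers $r^2,\dots,r^\ell$. We allow these to be combined in any linear way.

**Proposition 11:** Let $\ell<q^2$ and $H(r)=\sum_{j=1}^\ell H_j(r^j)$ for $r\in\mathbb F^n$, where each $H_j$ is a linear map into matrices over $K$. Suppose that $H$ vanishes on $\mathcal C$, has rank at most $\kappa$ on words of weight one, and is mosaic Hankel with a fixed partition into $a\times b$ blocks. Then

$$\operatorname{rank}H(r)\le\ell^2\kappa(a+b)\beta\qquad\text{for all } r\in\mathbb F^n .$$

*Proof:* By interpolation, $H_j(r^j)$ is a linear combination of $\ell$ matrices $H(\lambda r)$ with $\lambda\in\mathbb F^*$. So $H_j$ is mosaic Hankel, has rank at most $\ell\kappa$ on words of weight one, and satisfies $H_j(c^j)=0$ for all $c\in\mathcal C$.

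Let $p$ be the characteristic, and let $p^e$ be the exact power of $p$ dividing $j$. Since $\mathcal C$ contains the all-one word, $H_j((1+\lambda c)^j)=0$ for all $\lambda\in\mathbb F$. The coefficient of $\lambda^{p^e}$ gives $H_j(c^{p^e})=0$.

The curve and $P_\infty$ are defined over $\mathbb F_p$, so the words $c^{p^e}$ form a copy of $\mathcal C$ with permuted coordinates. Theorem 6 therefore applies to each $H_j$, with load $\ell\kappa$. Summing over $j$ gives the claim. ∎

For fixed $\ell$ and $\kappa$ and for $m\ge q^2$, locating a constant fraction of errors again requires $a+b=\Omega(q)$.

## V. The Size of a Guruswami–Sudan Embedding

With multiplicities, the interpolation module depends on the received word in a more complicated way. Here we keep the interpolation problem fixed and allow arbitrary dependence on the word.

Let $1\le s\le\ell$ and $0<\tau<n$ be integers, and put $N=s(n-\tau)-1$. Let $W$ be the space of polynomials $Q=\sum_{j=0}^\ell Q_jz^j$ with $Q_j\in\mathcal L(N-jm)$. For $r\in\mathbb F^n$, let $S(r)\subseteq W$ consist of those $Q$ with a zero of multiplicity at least $s$ at every $(P_i,r_i)$. These are the interpolation polynomials for radius $\tau$.

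**Definition 12:** A *module embedding of dimension $\nu$* is a $K$-linear bijection

$$\iota:W\to\{(\lambda_1,\dots,\lambda_\nu)\in K[X]^\nu:\deg\lambda_i<A_i\},$$

independent of $r$, such that each $\iota(S(r))$ is the intersection of $\iota(W)$ with some $K[X]$-submodule of $K[X]^\nu$.

The embedding of [1] has $X=x$ and $\nu=(\ell+1)q$.

**Theorem 13:** If $\ell<q^2$, every module embedding satisfies

$$\nu\ge\frac{s(d^\star-\tau)-g}{s(\ell+1)\,(sq^2+4n/\tau)} .$$

In particular, $\nu=\Omega(q)$ when $s$, $\ell$ and $\varepsilon>0$ are fixed and $\varepsilon n\le\tau\le d^\star-\varepsilon n$.

*Proof:* Put $\kappa=s(\ell+1)$ and define $\rho$ as in Definition 2, so that $\rho\le\kappa n/\tau$. Put

$$A=2\rho+\lfloor\kappa N/q\rfloor+1,\qquad B=2\rho,\qquad L=A+B-2 .$$

Then $L\le\kappa(sq^2+4n/\tau)$. The space $S(0)$ contains $z^s\mathcal L(N-sm)$, so it has dimension at least $s(d^\star-\tau)-g$. It is therefore enough to prove $\dim S(0)\le\nu L$.

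Suppose otherwise, and identify $W$ with $\iota(W)$. Requiring $X^LQ\in W$ imposes at most $\nu L$ linear conditions on $Q$. So there is a non-zero $Q\in S(0)$ such that $Q,XQ,\dots,X^LQ$ all lie in $W$, and hence in $S(0)$.

Form the matrix $h$ with rows $0\le i<A$, columns $(i',j)$ for $0\le i'<B$ and $0\le j\le\ell$, and entries

$$(X^{i+i'}Q)_j\in\mathcal L(N).$$

We show that $h$ is $(\kappa,s)$-thin. Fix an evaluation point $P$ with local parameter $\phi$. Let $r_\lambda$ be the word with value $\lambda\in\mathbb F$ at $P$ and zero elsewhere.

An element of $S(0)$ lies in every $S(r_\lambda)$ if and only if all its coefficients are divisible by $\phi^s$. Indeed, expand such an element in powers of $\phi$. Each of the first $s$ coefficients is a polynomial in $z$ of degree at most $\ell<q^2$ that vanishes on $\mathbb F$, and is thus zero. The converse is clear. By Definition 12, multiplication by $X$ therefore preserves divisibility by $\phi^s$ within $S(0)$, as long as the product lies in $W$.

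The image of $W$ modulo $\phi^s$ has dimension at most $\kappa$. So $\pi Q\equiv0\pmod{\phi^s}$ for some monic $\pi\in K[X]$ of degree at most $\kappa$. It follows that $X^i\pi Q\equiv0$ whenever $i+\deg\pi\le L$. Modulo $\phi^s$, every row of $h$ is then a $K$-linear combination of the first $\kappa$ rows. Thus $h$ is $(\kappa,s)$-thin.

The rows of $h$ form a chain of length $A>2\rho$, and the columns form $\ell+1$ matching chains of length $B$. Lemma 4 gives a monic $\chi\in K[X]$ with $(\chi Q)_j=0$ for all $j$. This is impossible, since $K[X]^\nu$ is torsion-free. ∎

## VI. The Genus Penalty

We now work over $\mathbb F$. The group $J$ of divisor classes of degree zero has order $(q+1)^{2g}$. We need the following auxiliary fact, which is proved in the appendix.

**Lemma 14:** Let $\mathcal P$ consist of $n_0\ge n-g$ of the places $P_1,\dots,P_n$, and suppose that

$$8q^2\ln q\le t\le n_0-8q^2\ln q .$$

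The sum of a uniformly random $t$-subset of $\mathcal P$ lies in any given divisor class of degree $t$ with probability between $(1-1/q)/|J|$ and $(1+1/q)/|J|$.

### A. Error-Correcting Pairs

A *$t$-error-correcting pair* for $\mathcal C$ over $\mathbb F$ consists of linear codes $\mathcal A,\mathcal B\subseteq\mathbb F^n$ such that:

- the coordinatewise products $u*v$, for $u\in\mathcal A$ and $v\in\mathcal B$, lie in $\mathcal C^\perp$;
- $\dim\mathcal A>t$;
- $d(\mathcal B^\perp)>t$, that is, any $t$ coordinates of $\mathcal B$ are independent;
- $d(\mathcal A)+d(\mathcal C)>n$.

The codes $\mathcal A$ and $\mathcal B$ need not be related to the curve.

**Theorem 15:** Let $5g\le m\le n-17q^2\ln q$. Then $\mathcal C$ has a $t$-error-correcting pair over $\mathbb F$ if and only if $t\le(d^\star-1-g)/2$.

*Proof:* Existence is known; see [7] and [9, Example 4.4]. A pair for $t$ is also a pair for every smaller value. So suppose that a pair exists with $t=\lceil(d^\star-g)/2\rceil$. Then $g<8q^2\ln q\le t\le(n-g)/2$.

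Let $h(u,v)\in\mathcal L(\bar m)$ be the function that evaluates to $u*v$. This map is $(1,1)$-thin. Let $k\ge1$ be its rank over $F_0=\mathbb F(x,y)$. Factor it as

$$h(u,v)=\sigma(u)\cdot\sigma'(v),$$

where $\sigma$ and $\sigma'$ are $\mathbb F$-linear maps whose images span $F_0^k$.

No coordinate of $\mathcal B$ vanishes identically, so $\sigma$ is injective and $\dim\sigma(\mathcal A)\ge t+1$. Let $\mathcal P$ be the support of $\mathcal A$, which has more than $t$ points. The kernel of $\sigma'$ vanishes on $\mathcal P$, so $\dim\sigma'(\mathcal B)\ge t$.

*Step 1: the rank is one.* Consider an $\mathbb F$-space of dimension $d$ that spans $F_0^k$. We claim that the non-zero determinants of $k$ of its vectors have at least $d-k+1$ different pole orders at $P_\infty$.

Change coordinates so that the space contains the unit vectors. Label each non-zero vector by the largest pole order among its entries and by the last position where this order occurs. Since $P_\infty$ is rational, exactly $d$ labels occur, and every position occurs in some label. If we choose one vector for each position, the pole order of their determinant is the sum of their pole orders. A sum of $k$ non-empty sets of integers of total size $d$ has at least $d-k+1$ elements, which proves the claim.

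Applying this to both $\sigma(\mathcal A)$ and $\sigma'(\mathcal B)$, we see that the non-zero $k$-minors of $h$ have at least $2t+2-2k$ different pole orders. By Lemma 3 they have at most $\bar m-(k-1)\delta+1$. If $k\ge2$, then $\delta-2\ge3g$ gives

$$2t\le\bar m+1-(k-1)(\delta-2)\le d^\star-g-1,$$

a contradiction. Hence $k=1$.

*Step 2: finding dependent coordinates.* Let $E$ and $E'$ be the smallest divisors with $\sigma(\mathcal A)\subseteq\mathcal L(E)$ and $\sigma'(\mathcal B)\subseteq\mathcal L(E')$. Both spaces have dimension greater than $g$, so both divisors are non-special. Thus $\deg E\ge t+g$ and $\deg E'\ge t+g-1$.

The coefficient of $E+E'$ at a place is the largest pole order of an $h(u,v)$ there. It is zero on $\mathcal P$, negative at the other $P_i$, at most $\bar m$ at $P_\infty$, and non-positive elsewhere. Hence

$$\deg E+\deg E'\le\bar m-(n-|\mathcal P|).$$

Using $2t\ge d^\star-g$, we obtain $n-|\mathcal P|\le g-1$ and $\deg E'\le t+2g-2$.

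Add a non-negative multiple of $P_\infty$ to $E'$ to get a divisor $E''$ of degree $t+2g-2$. By Lemma 14, there is a sum $Z$ of $t$ distinct places of $\mathcal P$ such that $E''-Z$ is canonical. Then

$$\dim\mathcal L(E'')-\dim\mathcal L(E''-Z)=(t+g-1)-g=t-1 .$$

If $\sigma'(v)\in\mathcal L(E''-Z)$, then every $h(u,v)$ vanishes on $Z$. Since the places of $Z$ are in the support of $\mathcal A$, the word $v$ vanishes on $Z$ too. The projection of $\mathcal B$ onto these $t$ coordinates thus has rank at most $t-1$. This contradicts $d(\mathcal B^\perp)>t$. ∎

The theorem concerns one fixed pair. It does not bound decoders that use a family of pairs, such as majority voting [14] or the selection of a minimal locator in [1].

### B. Random Errors

Lee and O'Sullivan [15] observed that Guruswami–Sudan decoding usually exceeds its guaranteed radius. From simulations, Nielsen and Beelen suggested a gain of $g/s$ errors. The related question for error locators was studied in [16]. Lemma 14 proves the suggested gain in the following range.

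**Proposition 16:** Let $\gcd(s,q+1)=1$ and $8q^2\ln q\le t\le n-8q^2\ln q$. Suppose that $t\le\tau+(g-j)/s$ for an integer $j\ge0$. Let $r$ be obtained from the codeword of $f\in\mathcal L(m)$ by changing a uniformly random set of $t$ positions. Then $Q(f)=0$ for all $Q\in S(r)$, except with probability at most $q^{-2j}/(q^2-q)$.

*Proof:* Let $Z$ be the sum of the error positions. Then $Q(f)\in\mathcal L(NP_\infty-s(D-Z))$. This divisor has degree $d=s(t-\tau)-1\le g-1-j$.

Multiplication by $s$ permutes $J$. By Lemma 14, the divisor therefore lies in any given class with probability at most $(1+1/q)/|J|$. The function $Q(f)$ can be non-zero only if this class contains an effective divisor.

The zeta function of the curve is $(1+qT)^{2g}/((1-T)(1-q^2T))$. So the number of effective divisors of degree $d$ is at most

$$\frac{q^{2d+2}}{q^2-1}\,(1+1/q)^{2g}\le\frac{q^{-2j}}{q^2-1}\,|J| .$$

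Multiplying the two estimates gives the claim. ∎

## VII. Conclusion

At fixed rate, the $2q\times2q$ matrix of [1] is asymptotically the smallest of the shape (2) that reaches half the designed distance with load one. For Power decoding and Guruswami–Sudan decoding with fixed parameters, the order $q$ is optimal within the classes of Proposition 11 and Definition 12. We have not determined the best dependence on $s$ and $\ell$.

These results do not exclude faster decoders. They show that such a decoder cannot come from applying the general bound $O^\sim(\nu^{\omega-1}n)$ to a smaller formulation in these classes. It must leave the classes, for instance by choosing its equations adaptively, or exploit more structure than the module dimension records.

## Appendix: Sums of Rational Places

Character sums are a standard tool for counting subset sums, and were used on elliptic curves in [17]. On the Hermitian curve the Weil bound alone gives almost no saving, so we combine it with Ihara's comparison of two field extensions [18].

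*Proof of Lemma 14:* The hypothesis on $t$ forces $q>60$. Let $\psi$ be a non-trivial character of $J$, extended to all divisors by $\psi(P_\infty)=1$. By Weil's theorem [19, Chapter 9], the $L$-function of $\psi$ is a polynomial of degree $2g-2$ whose inverse roots $\omega_j$ have absolute value $q$.

The curve has $q^4+1-2gq^2=n+1$ points over $\mathbb F_{q^4}$, so it has no places of degree two. Summing over the rational places, we therefore have

$$\Sigma:=\sum_P\psi(P)=-\sum_j\omega_j,\qquad\sum_P\psi(P)^2=-\sum_j\omega_j^2 .$$

Choose $\xi$ of absolute value one with $\xi\sum_j\omega_j=|\Sigma|$. We have $(\operatorname{Re}\xi\omega_j)^2=\frac12(q^2+\operatorname{Re}\xi^2\omega_j^2)$. The Cauchy–Schwarz inequality gives

$$|\Sigma|^2\le(g-1)\big((2g-2)q^2+n+1\big)\le n^2/2 .$$

Consequently, for every $w$ on the unit circle,

$$\sum_{P\in\mathcal P}\big(1-\operatorname{Re}(w\psi(P))\big)\ge n-\frac n{\sqrt2}-2g-1\ge\frac n4 .$$

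Put $\eta=t/n_0$, and let $e_t$ be the $t$-th elementary symmetric function of the values $\psi(P)$ for $P\in\mathcal P$. Then $\eta^t(1-\eta)^{n_0-t}e_t$ is the coefficient of $w^t$ in

$$\prod_{P\in\mathcal P}\big(1-\eta+\eta w\psi(P)\big).$$

On the unit circle, each factor has squared absolute value $1-2\eta(1-\eta)\big(1-\operatorname{Re}(w\psi(P))\big)$. The product, and hence the coefficient, is thus bounded by

$$e^{-\eta(1-\eta)n/4}\le e^{-\min(t,\,n_0-t)/8}\le q^{-q^2}.$$

Since $t$ is the mode of the binomial distribution, $\binom{n_0}t\eta^t(1-\eta)^{n_0-t}\ge1/(n+1)$. It follows that

$$|e_t|\Big/\binom{n_0}t\le(n+1)\,q^{-q^2}.$$

By Fourier inversion on $J$, the probability of any given class differs from $1/|J|$ by a relative error of at most

$$|J|\,(n+1)\,q^{-q^2}\le(q+1)^{q^2-q+3}q^{-q^2}\le e^qq^{3-q}\le1/q .$$

This proves the lemma. ∎
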